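\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\Q{\mathcal{Q}}
\def\R{\mathcal{R}}
\newcommand{\bd}[1]{\preceq_{#1}}
\newcommand{\row}{\operatorname{row}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Approximate completeness of inference rules for conditional probability bounds in the setting of coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quasi conjunction and the inclusion relation determine which conditional events are p-entailed by a knowledge base. In this paper we ask how much of the numerical content of a knowledge base can be recovered by inference rules. A calculus has loss at most $L$ if it derives, to any accuracy, every bound which is still entailed after the odds against the premises have been multiplied by $L$. For $n$ consistent bounds, strictly between $0$ and $1$, on arbitrary conditional events, we show that the least loss of a sound calculus whose rules have at most $k$ premises is $\Theta(n^{\log_2(2k/(k-1))})$ for each fixed $k\geq2$. This order is attained by quasi conjunction, inclusion, a chain rule and threshold rules. We then let $k$ grow, for p-consistent knowledge bases in which two-premise rules give some nonvacuous bound to every quasi conjunction. Up to logarithmic factors, the least loss is the same power of $n$ divided by $k$, as long as $k\leq\sqrt n$. Beyond $\sqrt n$ this law fails: for every $\eta>0$, rules with a small enough constant fraction of $n$ premises still lose a factor $n^{1/4-\eta}$.
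\end{abstract}
\end{frontmatter}

\section{Introduction}
Bounds on conditional probabilities can be propagated in two ways. Linear programming gives the best bounds by treating the whole knowledge base at once (\cite{BiGi00,Hail65}). Inference rules combine a few statements at a time and produce an argument which can be followed step by step (\cite{FrHa94}). At the qualitative level nothing is lost by using rules. Indeed, for a p-consistent family and a conclusion which can be false, p-entailment holds exactly when the quasi conjunction of some subfamily implies the conclusion. This goes back to Adams (\cite{Adam75}, see also \cite{DuPr94}). It was proved under coherence by Gilio and Sanfilippo (\cite{GiSa13}), who also studied the class $\K$ of all such subfamilies.

Less is known at the numerical level. The uncertainty transmitted by a valid inference was studied in \cite{Adam81,AdLe75}, and the precise bounds for each rule of System P were found in \cite{Gili02}. Bamber (\cite{Bamb96}) noted that a conclusion may have uncertainty of smaller order than all the premises, which Adams' logic does not detect. Haddawy and Frisch (\cite{HaFr87}) asked for a complete set of rules for probabilistic logic. Lukasiewicz (\cite{Luka98}) showed that rules with a bounded number of premises are incomplete over conjunctive events, and observed that his example can be solved once arbitrary Boolean events are allowed in the intermediate steps. Paris and Simmonds (\cite{PaSi09}) showed that no finite set of Horn rules is complete when all statements share one probability threshold. These results leave open whether some calculus is always close to the coherent bounds, and how close a calculus can be.

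We answer both questions for rules with a fixed number of premises. The \emph{loss} of a calculus is the factor by which the odds against the premises must be increased before exact inference is no stronger than the calculus. We consider knowledge bases of $n$ bounds, strictly between $0$ and $1$, and for $k\geq 2$ we set
\[
\theta=\theta_k=\log_2\frac{k}{k-1}\,.
\]
We prove the following results.
\begin{enumerate}
\item[(a)] An explicit calculus $\Q_k$, whose rules have at most $k$ premises, has loss at most $32\,(\ln k)\,n^{1+\theta}$ on all consistent knowledge bases. Logical dependencies and conditioning events of zero probability are allowed.
\item[(b)] Every sound calculus with at most $k$ premises per rule has loss at least $n^{1+\theta}/(4k)$, even on p-consistent premises with probabilities arbitrarily close to $1$. For $k=2,3,4$ the optimal loss thus has order $n^2$, $n^{1.58\ldots}$, $n^{1.41\ldots}$.
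\item[(c)] Call a p-consistent knowledge base \emph{informative} if two-premise rules give a nonvacuous bound to each quasi conjunction. This holds whenever the uncertainties of the premises have sum less than $1$. For informative knowledge bases, the bound in (b) is tight up to logarithmic factors for all $k\leq\sqrt n$.
\item[(d)] It is not tight beyond $\sqrt n$. There is a constant $c>0$ such that, for $\sqrt n\leq k\leq cn/\log n$, the loss on informative knowledge bases is at least $c\,(n/\log n)^{3/4}/\sqrt k$. It is still a power of $n$ when $k$ is a small constant fraction of $n$.
\end{enumerate}
The lower bounds allow all sound rules, arbitrary auxiliary events and derivations of any length. The upper bounds use two known tools: linear programming duality, applied to probabilistic entailment as in \cite{AtBP19,PaSi09}, and Valiant's amplification by random formulas (\cite{Vali84}).

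In Section 2 we fix the notation and define the loss. In Section 3 we introduce $\Q_k$ and prove (a). In Section 4 we prove (b), using as an invariant the least size of an element of $\K$. In Section 5 we prove (c) and (d). Section 6 contains some concluding remarks.

\section{Preliminary Notions}
In this section we collect what we need on (i) coherence and probability bounds; (ii) quasi conjunction and p-entailment; (iii) calculi.

\subsection{Coherence and probability bounds}
An event and its indicator are denoted by the same symbol. We write $AB$, $A\vee B$, $A^c$ and $A\subseteq B$ for conjunction, disjunction, negation and logical implication. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed condition holds, and $0$ otherwise. A \emph{measure} is a nonnegative additive function on a finite algebra of events; it need not be normalized.

We use the following characterization of coherence (\cite{CoSc02}). An assessment $P$ on conditional events from a finite algebra is coherent if and only if there is a finite sequence of measures, such that each nonempty event is positive for one of them, and $P(E|H)=\pi(EH)/\pi(H)$ for the first measure $\pi$ of the sequence with $\pi(H)>0$. The same formula extends $P$ to all conditional events of the algebra.

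\begin{definition}
Given events $A$ and $B\neq\emptyset$ and a number $c\in[0,\infty)$, the \emph{bound} $A\bd{c}B$ is the statement $P(B|A\vee B)\geq 1/(1+c)$. We call $c$ its \emph{odds} and $c/(1+c)$ its \emph{uncertainty}. The \emph{inequality} of the bound is the condition $\pi(AB^c)\leq c\,\pi(B)$ on a measure $\pi$.
\end{definition}
The bounds $A\bd{c}B$ and $AB^c\bd{c}B$ are the same statement. A lower bound on $P(E|H)$ is written $E^cH\bd{c}EH$, and an upper bound is a lower bound on $P(E^c|H)$. A finite set $\Gamma$ of bounds is \emph{consistent} (g-coherent, in the terminology of \cite{BiGi00}) if some coherent assessment satisfies it. It \emph{entails} a bound $\beta$ if every coherent assessment which satisfies $\Gamma$ also satisfies $\beta$.

\begin{lemma}\label{LIN}
Let $\Gamma$ be a finite set of bounds and let $\beta$ be the bound $A\bd{c}B$.\\
(i) If $\Gamma$ is consistent and entails $\beta$, then the inequalities of $\Gamma$ imply that of $\beta$.\\
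(ii) Assume that the inequalities of $\Gamma$ imply that of $\beta$, and that together with $\pi(B)=0$ they force $\pi$ to vanish on all the conditioning events of $\Gamma$. Then $\Gamma$ entails $\beta$.
\end{lemma}
\begin{proof}
(i) Suppose that $\pi$ satisfies the inequalities of $\Gamma$ and violates that of $\beta$. Put $\pi$ in front of a sequence of measures representing an assessment which satisfies $\Gamma$. The new assessment satisfies $\Gamma$ and violates $\beta$.

(ii) Let $P$ satisfy $\Gamma$, and let $H$ be the disjunction of the conditioning events of $\Gamma$ and $\beta$. Then $\pi=P(\cdot|H)$ satisfies the inequalities of $\Gamma$, and hence that of $\beta$. If $\pi(B)=0$ we would have $\pi(H)=0$. So $\pi(B)>0$, and $P(B|A\vee B)=\pi(B)/\pi(A\vee B)\geq1/(1+c)$.
\end{proof}

\subsection{Quasi conjunction and p-entailment}
Given $\F_n=\{E_1|H_1,\ldots,E_n|H_n\}$ and a conclusion $E|H$, we set
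\[
V_i=E_iH_i\,,\quad F_i=E_i^cH_i\,,\quad V=EH\,,\quad F=E^cH\,.
\]
We identify subfamilies with sets of indices. For a nonempty subfamily $S$, the \emph{quasi conjunction} $\C(S)$ is the conditional event with conditioning event $\bigvee_{i\in S}H_i$ which is false exactly on $\bigvee_{i\in S}F_i$. The Goodman--Nguyen \emph{inclusion} $E_1|H_1\subseteq E_2|H_2$ means that $V_1\subseteq V_2$ and $F_2\subseteq F_1$. Coherent assessments are monotone with respect to inclusion, and they satisfy (see \cite{GiSa13})
\begin{equation}\label{LUK}
P[\C(E_1|H_1,E_2|H_2)]\geq P(E_1|H_1)+P(E_2|H_2)-1\,.
\end{equation}
The family $\F_n$ is \emph{p-consistent} if the assessment $(1,\ldots,1)$ is coherent. In that case it \emph{p-entails} $E|H$ if this assessment forces $P(E|H)=1$. By \cite[Theorem 6]{GiSa13}, when $F\neq\emptyset$ this happens if and only if the class $\K=\{S\neq\emptyset:\C(S)\subseteq E|H\}$ is nonempty.

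\subsection{Calculi and their loss}
A \emph{knowledge base} is a set of bounds
\[
\Gamma(r)=\{F_i\bd{r_i}V_i:\ i=1,\ldots,n\}\,,\qquad 0<r_i<\infty\,.
\]
A \emph{sound rule} leads from finitely many bounds, its premises, to a bound which they entail. A \emph{calculus} is any collection of sound rules. A \emph{derivation} is a finite sequence of bounds, each of which belongs to $\Gamma(r)$ or follows from earlier ones by a rule. It may mention any events. We denote by $\R_k$ the calculus of \emph{all} sound rules with at most $k$ premises.

Given a conclusion with $V\neq\emptyset$, let $\rho(r)$ be the least $c$ such that $\Gamma(r)$ entails $F\bd{c}V$. Let $\rho_\R(r)$ be the infimum of the $c$ for which this bound is derivable in the calculus $\R$. Each of them is $\infty$ if there is no such $c$. Clearly $\rho(r)\leq\rho_\R(r)$, and $\rho$ is nondecreasing in $r$.

\begin{definition}
The \emph{loss} of $\R$ on a class of knowledge bases is the infimum of the numbers $L\geq1$ such that
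\[
\rho_\R(r)\leq\rho(Lr)
\]
for every $\Gamma(r)$ in the class and every conclusion. A knowledge base is \emph{informative} if $\F_n$ is p-consistent and, for every nonempty $S$, some positive lower bound on $P[\C(S)]$ is derivable in $\R_2$. We denote by $L_k(n)$ and $L_k^*(n)$ the loss of $\R_k$ on the consistent and on the informative knowledge bases, respectively, with at most $n$ bounds.
\end{definition}
We have $L_k^*(n)\leq L_k(n)$. By (\ref{LUK}), a p-consistent knowledge base is informative if its uncertainties have sum less than $1$, and in particular if $r_i\leq1/n$ for all $i$.

\section{A Calculus Based on Quasi Conjunction}
The calculus $\Q_k$ consists of the following rules.
\begin{description}
\item[Inclusion.] If $A\subseteq B$, infer $A\bd{0}B$. From $A\bd{c}B$ infer $A'\bd{c'}B'$ whenever $B\subseteq B'$, $A'B'^c\subseteq AB^c$ and $c\leq c'$.
\item[QAND.] From bounds with odds $c$ and $c'$ on two conditional events, where $cc'<1$, infer the bound with odds $(c+c'+2cc')/(1-cc')$ on their quasi conjunction.
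\item[Chain.] From $A\bd{c}B$ and $B\bd{c'}C$ infer $A\bd{c''}C$, where
\[
c''=cc'+c\,[BC\neq\emptyset]+c'\,[AB\neq\emptyset]\,.
\]
\item[Threshold $T_j$, for $j=2$ and $j=k$.] From $A_1\bd{c_1}B,\ldots,A_j\bd{c_j}B$ infer
\[
\{A_1+\cdots+A_j\geq j-1\}\bd{c}B\,,\qquad c=\frac{c_1+\cdots+c_j}{j-1}\,.
\]
\end{description}
Inclusion is sound by monotonicity, and QAND is (\ref{LUK}) written in odds. Chain and Threshold are sound by Lemma \ref{LIN}(ii). For Chain we use
\[
\pi(AC^c)\leq\pi(AB^c)+[AB\neq\emptyset]\,\pi(BC^c)\,,\quad \pi(B)\leq\pi(BC^c)+[BC\neq\emptyset]\,\pi(C)\,,
\]
and for Threshold we use Markov's inequality on $B^c$. The rule $T_2$ is the Or rule of System P with the bound of \cite{Gili02}. Its conclusion is the quasi conjunction of its premises.

\begin{example}
Let $A,B,C$ be nonempty and pairwise incompatible. From $A\bd{r}B$ and $B\bd{r}C$, Chain gives $A\bd{r^2}C$. QAND and Inclusion never give odds below $r$ to a conditional event which can be false. Letting $r\to0$, we see that these two rules alone have infinite loss, although they characterize p-entailment.
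\end{example}

We fix a consistent knowledge base $\Gamma(r)$ and a calculus containing $\Q_k$. Let $d(A,B)$ be the infimum of the $c$ such that $A\bd{c}B$ is derivable. We write $A\lhd B$ if $d(A,B)<\infty$. By Chain, the relation $\lhd$ is transitive. We set
\[
T=8\,(\ln k)\,n^{\theta}\,.
\]
The first result turns an entailed bound into a weighted element of $\K$.

\begin{lemma}\label{CERT}
Let $L>2$, $F\neq\emptyset$ and $\rho=\rho(Lr)<\infty$. There are a nonempty subfamily $S$, positive numbers $\lambda_i,\nu_i$ with $\lambda_ir_i=2\nu_i/L$ for $i\in S$, and a nonempty event $W\subseteq V$, such that $f=\sum_{i\in S}\lambda_iF_i$ and $g=\sum_{i\in S}\nu_iV_i$ satisfy
\begin{equation}\label{FG}
f\geq1\ \text{ on }F\,,\qquad g\leq\rho\ \text{ on }W\,,\qquad g\leq f\ \text{ on }W^c\,.
\end{equation}
Moreover, $\C(S)$ can be true only on $W$, and $S\in\K$.
\end{lemma}
\begin{proof}
The knowledge base $\Gamma(Lr)$ is consistent. By Lemma \ref{LIN}(i) and Farkas' lemma, there are $\lambda_i\geq0$ with $F-\rho V\leq\sum_i\lambda_i(F_i-Lr_iV_i)$. Let $S=\{i:\lambda_i>0\}$ and $\nu_i=L\lambda_ir_i/2$. Then $F+2g\leq f+\rho V$. Hence $S\neq\emptyset$, and (\ref{FG}) holds with $W=V\wedge\{f\leq\rho\}$.

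Let $P$ satisfy $\Gamma(r)$, and let $\mathbb{E}$ denote expectation given $\bigvee_{i\in S}H_i$. Then $\mathbb{E}f\leq(2/L)\,\mathbb{E}g$ and $\mathbb{E}(f+g)>0$. So $\mathbb{E}f<\mathbb{E}g$, and $W\neq\emptyset$. Finally, $\C(S)$ is false on $\{f>0\}\supseteq F$ and true on $\{f=0<g\}\subseteq W$.
\end{proof}

The next result simulates Markov's inequality. Its proof combines randomized rounding (\cite{RaTh87}) with the amplification argument of \cite{Vali84}.

\begin{lemma}\label{MARKOV}
Given at most $n$ events $A_i$, positive numbers $\alpha_i$ and an event $B\neq\emptyset$, we have
\[
d\big(\{\textstyle\sum_i\alpha_iA_i\geq1\},B\big)\leq T\sum_i\alpha_i\,d(A_i,B)\,.
\]
\end{lemma}
\begin{proof}
Let $A_i\bd{c_i}B$ be derivable for each $i$. Consider a complete $k$-ary tree of depth $h=\lceil\log_2n\rceil$. At each leaf, select each index $i$ with probability $1-k^{-3\alpha_i}\leq3\alpha_i\ln k$, all choices being independent. Apply $T_2$ repeatedly to bound the disjunction of the selected events; an empty disjunction gets odds $0$. At each inner node apply $T_k$ to the children. At the root we obtain a random derivable bound $R\bd{c}B$, where $c$ has expected value at most
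\[
\Big(\frac{k}{k-1}\Big)^{h}\,3\ln k\,\sum_i\alpha_ic_i\;\leq\;6\,(\ln k)\,n^\theta\sum_i\alpha_ic_i\,.
\]
Fix truth values of the $A_i$ with $\sum_i\alpha_iA_i\geq1$. Let $q_j$ be the probability that the event at a given node of height $j$ is false. Then $q_0\leq k^{-3}$. An inner node is false only if two of its children are false, so $q_{j+1}\leq k^2q_j^2/2$. The numbers $y_j=k^2q_j/2$ therefore satisfy $y_0\leq1/4$ and $y_{j+1}\leq y_j^2$, which gives $q_h\leq4^{-n}/2$.

There are at most $2^n$ truth assignments. Hence $\{\sum_i\alpha_iA_i\geq1\}\subseteq R$ with probability at least $3/4$. In one of these outcomes $c$ is at most $4/3$ times its expected value, and we conclude by Inclusion.
\end{proof}

To bound $F_i$ we need a bound on $V_i$, which may depend in turn on all the $F_j$. The next two lemmas deal with this circularity. The first shows that any finite bounds can be improved to good ones, and the second shows that finite bounds exist.

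Let $L=4nT$, and let $\lambda_i,\nu_i$ be positive numbers with $\lambda_ir_i=2\nu_i/L$. Put $f_S=\sum_{i\in S}\lambda_iF_i$. We call a nonempty event $W$ \emph{admissible} for $S$ if
\[
V_jW^c\subseteq\{f_S\geq\nu_j\}\qquad\text{for all }j\in S\,.
\]
Any event implied by an admissible event is admissible.

\begin{lemma}\label{CONTR}
Let $W$ be admissible for $S$, with $F_j\lhd W$ for all $j\in S$. Let $\nu\geq0$ be such that $\nu_j\leq\nu$ whenever $j\in S$ and $V_jW\neq\emptyset$. Then $d(\{f_S\geq t\},W)\leq\nu/t$ for every $t>0$.
\end{lemma}
\begin{proof}
The number $D=\sum_{j\in S}\lambda_jd(F_j,W)$ is finite. Lemma \ref{MARKOV} gives $d(\{f_S\geq t\},W)\leq TD/t$. By admissibility, $d(V_j,W)\leq TD/\nu_j$. Since $F_jV_j=\emptyset$, Chain gives
\[
\lambda_jd(F_j,W)\leq\lambda_jr_j\big(d(V_j,W)+[V_jW\neq\emptyset]\big)\leq\frac2L\,(TD+\nu)\,.
\]
Summing over $j$, we obtain $TD\leq(TD+\nu)/2$. Thus $TD\leq\nu$.
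\end{proof}

\begin{lemma}\label{FINITE}
If $W$ is admissible for $S$, then $F_j\lhd W$ for all $j\in S$.
\end{lemma}
\begin{proof}
We use induction on $|S|$, the empty case being trivial. Choose $m\in S$ with $\nu_m$ largest. The event $W\vee F_m$ is admissible for $S\setminus\{m\}$. So $F_j\lhd W\vee F_m$ for $j\neq m$, and this also holds for $j=m$. Inclusion, applied to the $m$-th premise, gives $W\vee F_m\lhd W\vee V_m$. Hence $F_j\lhd W\vee V_m$ for all $j\in S$.

In the finite algebra generated by $W$ and the premises, choose a minimal event $U$ such that $W\subseteq U\subseteq W\vee V_m$ and $F_j\lhd U$ for all $j\in S$. Suppose that $U\neq W$. On $UW^c\subseteq V_mW^c$ we have $f_S\geq\nu_m$. So there is $j\in S$ with $F_jUW^c\neq\emptyset$ and $\lambda_j\geq\nu_m/n$. Lemma \ref{CONTR}, applied to $U$ with $\nu=\nu_m$, gives
\[
r_j\,d(V_j,U)\leq\frac{r_j\nu_m}{\nu_j}=\frac{2\nu_m}{L\lambda_j}\leq\frac{2n}{L}<1\,.
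\]
We may therefore apply QAND to $F_j\bd{r_j}V_j$ and a derivable bound $V_j\bd{c}U$. Their quasi conjunction is true on $UF_j^c$ and false on $F_j\vee V_jU^c$. By Inclusion, $U\lhd U'$, where $U'=W\vee UF_j^c$. Then $F_i\lhd U'$ for all $i\in S$. As $U'$ is strictly smaller than $U$, this contradicts minimality.
\end{proof}

\begin{theorem}\label{UPPER}
For every $k\geq2$, every consistent knowledge base with $n$ bounds and every conclusion,
\[
\rho(r)\;\leq\;\rho_{\Q_k}(r)\;\leq\;\rho(Lr)\,,\qquad L=32\,(\ln k)\,n^{1+\theta}\,.
\]
\end{theorem}
\begin{proof}
We may assume that $F\neq\emptyset$ and $\rho=\rho(Lr)<\infty$. Notice that $L=4nT$, and take $S$ and $W$ from Lemma \ref{CERT}. By (\ref{FG}), $W$ is admissible for $S$, and $\nu_j\leq\rho$ whenever $V_jW\neq\emptyset$. Inclusion and Lemmas \ref{FINITE} and \ref{CONTR} give $d(F,V)\leq d(\{f\geq1\},W)\leq\rho$.
\end{proof}

\section{Optimality and the Class $\K$}
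In this section we show that, for fixed $k$, no calculus improves on Theorem \ref{UPPER} by more than a constant factor.

\begin{remark}\label{WORLDS}
Our examples are built on finite partitions of the sure event, whose elements we call \emph{worlds}. A derivation may use a finer algebra. In that case we choose one atom of the finer algebra inside each world and consider only measures carried by these atoms, so that events become sets of worlds. Bounds derived from a consistent knowledge base are jointly consistent. By Lemma \ref{LIN}(i), a derivation in $\R_k$ thus gives a sequence of inequalities $\pi(A)\leq c\,\pi(B)$, where $A$ and $B$ are disjoint sets of worlds. Each of them comes from the knowledge base or is implied by at most $k$ earlier ones. We write them as triples $(A,B,c)$, and we discard those with $A=\emptyset$, which always hold.
\end{remark}

The exponent $\theta$ enters through the following inequality.

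\begin{lemma}\label{ROUND}
Let $|J|\leq k$ and $\mu_j,\xi_j\geq0$ for $j\in J$. Assume that every $U\subseteq J$ satisfies $\sum_{j\in U}\xi_j\geq1$ or $\sum_{j\notin U}\mu_j\geq1$. Then $X=\sum_j\mu_j\xi_j^\theta\geq1$.
\end{lemma}
\begin{proof}
The function $\varphi(u)=\ln((1+e^u)^\theta-1)$ is concave. Indeed, with $t=e^u$,
\[
\varphi'(u)=\theta\Big/\Big(1-\frac{(1+t)^{1-\theta}-1}{t}\Big)\,,
\]
and the inner fraction is nonincreasing in $t$. For $0<\xi<1$ take $e^u=(1-\xi)/\xi$. The inequality $\varphi(u)+\varphi(-u)\leq2\varphi(0)$ becomes
\[
(\xi^{-\theta}-1)\big((1-\xi)^{-\theta}-1\big)\leq(2^\theta-1)^2=(k-1)^{-2}.
\]
With $z=1-\xi^\theta$ and $a=1-(1-\xi)^\theta$, this reads $(k-1)^2az\leq(1-a)(1-z)$, that is,
\begin{equation}\label{AZ}
a\,\big(1+k(k-2)z\big)\leq1-z\,.
\end{equation}
Inequality (\ref{AZ}) also holds for $\xi=0$.

We now use induction on $|J|$; the hypothesis excludes $J=\emptyset$. By deleting an index $j$ and rescaling either the remaining $\mu_i$ or the remaining $\xi_i$, we obtain
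\begin{equation}\label{DEL}
X\geq\mu_j\xi_j^\theta+1-\mu_j\,,\qquad X\geq\mu_j\xi_j^\theta+(1-\xi_j)^\theta\ \text{ if }\xi_j<1\,.
\end{equation}
(The first inequality is trivial if $\mu_j\geq1$.) If some $\xi_j\geq1$, the first inequality suffices. Otherwise put $s=\sum_j\mu_j-1$. The hypothesis for $U=\{j\}$ gives $\mu_j\leq s$ for all $j$.

Suppose that $X<1$. Then $\sum_j\mu_j(1-\xi_j^\theta)>s$, so some $j$ satisfies $k\mu_jz>s$, where $z=1-\xi_j^\theta$. From $1+s\leq\mu_j+(k-1)s$ we get
\[
1\leq\mu_j+(k-2)s\leq\mu_j\big(1+k(k-2)z\big)\,.
\]
By (\ref{AZ}), it follows that $1-(1-\xi_j)^\theta\leq\mu_j\xi_j^\theta$. The second inequality in (\ref{DEL}) then gives $X\geq1$, a contradiction.
\end{proof}

\begin{theorem}\label{LOWER}
For all $n\geq1$ and $k\geq2$ there are a p-consistent family $\F_n$ and a conclusion such that, when all premises have the same odds $r>0$,
\[
\rho(r)\leq\frac{2k}{n}\,r\,,\qquad\rho_{\R_k}(r)\geq\Big(\frac n2\Big)^{\theta}r\,.
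\]
Consequently, $L_k^*(n)\geq n^{1+\theta}/(4k)$.
\end{theorem}
\begin{proof}
Take a world $w_I$ for each $I\subseteq\{1,\ldots,n\}$ with $|I|\geq n/2$, and a world $v_D$ for each $D\subseteq\{1,\ldots,n\}$ with $1\leq|D|\leq k$. Set
\[
F_i=\bigvee_{I\ni i}w_I\,,\quad V_i=\bigvee_{D\ni i}v_D\,,\quad F=\bigvee_Iw_I\,,\quad V=\bigvee_Dv_D\,.
\]
The uniform distribution on the $v_D$ shows that $\F_n$ is p-consistent. The inequalities of the premises give
\[
\tfrac n2\,\pi(F)\leq\sum_i\pi(F_i)\leq r\sum_i\pi(V_i)\leq rk\,\pi(V)\,.
\]
So $\rho(r)\leq2kr/n$ by Lemma \ref{LIN}(ii).

Consider a derived triple $(A,B,c)$. A unit mass at $v_D$ satisfies the premises, so $A\subseteq F$. Moreover, $B$ contains some $V_i$. Otherwise a unit mass in $A$, together with large masses in the sets $V_iB^c$, would satisfy the premises and violate the triple.

For nonempty $A\subseteq F$, let $\kappa(A)$ be the least size of a set $S$ with $A\subseteq\bigvee_{i\in S}F_i$. This is the least size of an element of the class $\K$ for the conclusion $V|(A\vee V)$. The function $\kappa$ is monotone and subadditive. We prove by induction along the derivation that
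\begin{equation}\label{INV}
c\geq r\,\kappa(A)^\theta\,.
\end{equation}
This is clear for the premises. Let $(A,B,c)$ be implied by the triples $(A_j,B_j,c_j)$, $j\in J$, where $|J|\leq k$. Each $B_j$ contains some $V_i$, so there is a world $v_D$ which lies in all the $B_j$. Let $y$ be any measure carried by $A$ with $y(A_j)\leq c_j$ for all $j$. Adding a unit mass at $v_D$, we obtain a measure which satisfies the triples indexed by $J$ and gives mass at most $1$ to $B$. Hence $y(A)\leq c$.

By linear programming duality, there are $\mu_j\geq0$ with $\sum_j\mu_jA_j\geq A$ and $\sum_j\mu_jc_j\leq c$. Put $\xi_j=\kappa(A_j)/\kappa(A)$. If $\sum_{j\in U}\xi_j<1$, then by subadditivity some world of $A$ lies in no $A_j$ with $j\in U$, and therefore $\sum_{j\notin U}\mu_j\geq1$. Lemma \ref{ROUND} now gives
\[
c\geq r\sum_j\mu_j\kappa(A_j)^\theta\geq r\,\kappa(A)^\theta\,,
\]
which proves (\ref{INV}). As $\kappa(F)>n/2$, we obtain the bound on $\rho_{\R_k}(r)$.

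For $r\leq1/n$ the knowledge base is informative. The condition $\rho_{\R_k}(r)\leq\rho(Lr)$ requires $L\geq(n/2)^{1+\theta}/k\geq n^{1+\theta}/(4k)$.
\end{proof}

By Theorems \ref{UPPER} and \ref{LOWER}, we obtain
\begin{corollary}
For each fixed $k\geq2$, both $L_k(n)$ and $L_k^*(n)$ are $\Theta(n^{\log_2(2k/(k-1))})$, and $\Q_k$ attains this order.
\end{corollary}

\begin{example}
Fix $k$, and in Theorem \ref{LOWER} take $n\geq2k$ and $r=n^{-\theta/2}$. The lower bound on the premises tends to $1$ as $n$ grows, and coherence requires the conclusion to satisfy the same bound. Yet the best lower bound on its probability derivable in $\R_k$ tends to $0$.
\end{example}

\begin{remark}
Rules on probability intervals do not escape our lower bounds. For a p-consistent family, the assessment $(1,\ldots,1)$ extends to any further conditional event with the value $0$ or with the value $1$ (\cite[Theorem 8]{GiSa13}). So every entailed interval has at most one nontrivial endpoint, and amounts to at most one bound.
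\end{remark}

\section{Rules with Many Premises}
We now let $k$ depend on $n$. We first show that, for informative knowledge bases, the factor $1/k$ in Theorem \ref{LOWER} can be gained, up to logarithms, when $k\leq\sqrt n$. Then we show that this gain does not continue for larger $k$.

\begin{theorem}\label{MANY}
There is an absolute constant $C$ such that, for $2\leq k\leq n$,
\[
L_k^*(n)\leq C\,(\log k)^3(\log n)\;n^{\theta}\Big(\frac nk+\sqrt n\Big)\,.
\]
\end{theorem}
\begin{proof}
Put $q=\lfloor k/2\rfloor$, $h=\lfloor\log_2q\rfloor$, $\ell=\lceil\log_2n\rceil$ and
\[
L=48\,T\,(h+1)^2(\ell+2)\big(n/q+\sqrt n\big)\,,\qquad\delta=8/L\,.
\]
We work in $\R_k$, with an informative knowledge base. We may assume that $F\neq\emptyset$ and $\rho=\rho(Lr)<\infty$. Apply Lemma \ref{CERT}, then round each $\lambda_i$ up and each $\nu_i$ down to an integer power of $2$, leaving $W$ unchanged. The new $f$ and $g$ still satisfy (\ref{FG}), and $\lambda_ir_i\leq\delta\nu_i$. For $t\in\mathbb{Z}$ define
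\[
x_t=2^t\,d(\{f\geq2^t\},W)\,,\qquad u_t=x_t+2^t\,[2^t\leq\rho]\,.
\]
Some bound on $\C(S)$ is derivable, so $\{f>0\}\lhd W$ by Inclusion. Also, $x_t=0$ for large $t$. Hence the Euclidean norm $\|x\|$ is finite, and $\|u\|\leq\|x\|+2\rho$. It suffices to prove that $\|x\|\leq\|u\|/3$, because then $d(F,V)\leq x_0\leq\|x\|\leq\rho$.

Let $n_{ab}$ be the number of $i\in S$ with $(\lambda_i,\nu_i)=(2^a,2^b)$. Divide these premises into $N_{ab}=\lceil n_{ab}/q\rceil$ groups of size at most $q$. Since $N_{ab}\leq n_{ab}/q+[n_{ab}>0]$, the matrix $(N_{ab})$ has Frobenius norm at most $n/q+\sqrt n$. The same bound holds for its operator norm.

For a group $G$ with exponents $(a,b)$, define
\[
y_G=\delta\sum_{i=0}^hu_{b+i}\,,\qquad A_{G,i}=\Big\{\sum_{j\in G}F_j\geq2^i\Big\}\quad(1\leq2^i\leq|G|)\,.
\]
We claim that
\begin{equation}\label{GROUP}
d(A_{G,i},W)\leq2^{-a-i}\,y_G\,.
\end{equation}
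Take the premises in $G$, together with derivable bounds $\{f\geq2^s\}\bd{c_s}W$ for $b\leq s\leq b+h$. These are at most $q+h+1\leq k$ bounds. Pointwise we have
\[
2^b\sum_{j\in G}V_j\leq\sum_{s=b}^{b+h}2^s\,[g\geq2^s]\,.
\]
By (\ref{FG}), the inequalities of our bounds therefore imply
\[
2^a\sum_{j\in G}\pi(F_j)\leq\delta\,2^b\sum_{j\in G}\pi(V_j)\leq\delta\sum_{s=b}^{b+h}2^s\big(c_s+[2^s\leq\rho]\big)\,\pi(W)\,.
\]
The left-hand side is at least $2^{a+i}\pi(A_{G,i})$. If $\pi(W)=0$, all the conditioning events involved have measure $0$. By Lemma \ref{LIN}(ii), the resulting bound on $A_{G,i}$ follows by one rule of $\R_k$. Taking the infimum over the $c_s$ gives (\ref{GROUP}).

Fix $t$, and write $a_G$ for the first exponent of $G$. The premises with $\lambda_j<2^{t-\ell}$ contribute at most $2^{t-1}$ to $f$. Also, $\sum_{j\in G}F_j\leq\sum_i2^iA_{G,i}$. So on $\{f\geq2^t\}$ we have
\[
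\sum_{G:\,a_G\geq t-\ell}\ \sum_i\min\{1,2^{a_G+i-t+1}\}\,A_{G,i}\geq1\,.
\]
There are at most $n$ events $A_{G,i}$. Lemma \ref{MARKOV} and (\ref{GROUP}) give
\[
x_t\leq2T(h+1)\,\delta\sum_a\psi(a-t)\sum_bN_{ab}\sum_{i=0}^hu_{b+i}\,,
\]
where $\psi(s)=\min\{1,2^{-s}\}\,[s\geq-\ell]$. The values of $\psi$ have sum $\ell+2$. Convolution with a nonnegative sequence multiplies the Euclidean norm by at most the sum of that sequence. Thus
\[
\|x\|\leq2T(h+1)^2(\ell+2)\big(n/q+\sqrt n\big)\,\delta\,\|u\|=\|u\|/3\,. \qedhere
\]
\end{proof}

The term $\sqrt n$ comes from premises which connect events of very different orders of magnitude. A bound has only one coefficient, so it cannot record a weighted sum of such events. The next result shows that this is a real obstruction.

\begin{theorem}\label{SCALES}
Let $\ell\geq4$ and $m\geq4$ be integers, with $m\leq k\leq m^2/4$ and $n\geq\ell m^2$. Then
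\[
L_k^*(n)\geq\frac{m^{3/2-6/(\ell-3)}}{16\sqrt k}\,.
\]
\end{theorem}
\begin{proof}
Put
\[
\gamma=m^{6/(\ell-3)}\,,\quad\delta=8\gamma\sqrt{k/m^3}\,,\quad\eta=\delta/m\,,\quad a_j=\gamma^{j-3}\eta^3\quad(1\leq j\leq\ell)\,.
\]
We must prove that $L_k^*(n)\geq1/(2\delta)$, so we may assume $2\delta\leq1$. Since $k\geq m$, we have $\eta>m^{-2}$. Hence $a_\ell>1$, while $a_j\leq\eta^j$ for $j\leq3$.

\smallskip\noindent
\emph{(i) The knowledge base.} Consider a directed graph with layers $0,1,\ldots,\ell$. Layer $0$ consists of the node $0$. Each other layer has $m$ nodes, and these are numbered $1,\ldots,N=\ell m$ in the order of the layers. Every node has an edge to each node of the next layer, so there are at most $\ell m^2$ edges.

There is one world $v$ at node $0$. At a node $t\geq1$ there is a world $w(s,t,u)$ for each path $s\to t\to u$; in the last layer, $u$ is a dummy symbol. Let $X_t$ be the set of worlds at $t$. For a large number $Z$, put $\sigma_0=1$ and $\sigma_t=Z^{N-t}$ for $t\geq1$. To each edge $e=(s,t)$ we attach the premise given by
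\[
F_e=\bigvee_uw(s,t,u)\,,\qquad V_e=\bigvee_xw(x,s,t)\,,\qquad r_e=2\delta\,\sigma_t/\sigma_s\,,
\]
except that $V_e=v$ when $s=0$. We describe a measure $\pi$ by the rescaled masses $p(w)=\pi(w)/\sigma_t$ for $w\in X_t$. The premises then read $p(F_e)\leq2\delta\,p(V_e)$.

The sequence of the uniform measures on the layers $0,1,\ldots,\ell$ shows that the family is p-consistent. Given a nonempty set $S$ of edges, let $B$ be the event on which $\C(S)$ is true. For $e\in S$, the event $V_eB^c$ is covered by events $F_{e'}$, where $e'\in S$ ends in an earlier layer than $e$. Induction on the layers, using Inclusion, $T_2$ and Chain, gives $\bigvee_{e\in S}F_e\lhd B$ in $\Q_2$. So the knowledge base is informative.

The conclusion has $F=X_N$ and $V=v$. If the odds are multiplied by $1/(2\delta)$, the premises become $p(F_e)\leq p(V_e)$. Summing over all edges and cancelling the layers $1,\ldots,\ell-1$, we obtain $\pi(X_N)\leq m\,\pi(v)$. Moreover, $\pi(v)=0$ forces $\pi=0$. By Lemma \ref{LIN}(ii),
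\begin{equation}\label{TRUE}
\rho\big(r/(2\delta)\big)\leq m\,.
\end{equation}

Fix $\varepsilon\in(0,1]$ with $\varepsilon m\eta^i\leq a_i/4$ for $1\leq i\leq\ell$, and put $M=\max\{a_\ell,1/(\varepsilon\eta^\ell)\}$. Below, $C$ denotes constants which depend only on $m,\ell,k$, and $Z$ is chosen large in terms of these three numbers.

\smallskip\noindent
\emph{(ii) Two kinds of triples.} Let $(A,B,c)$ be a derived triple, as in Remark \ref{WORLDS}. A unit mass at $v$ satisfies the premises, so $v\notin A$. Let $t=t(A)$ be the least node at which $A$ has a world, and let $j$ be its layer. We call the triple \emph{direct} if $B$ has no world at the nodes $1,\ldots,t-1$.

A \emph{thread} is a sequence of worlds $v=w_0,w_1,\ldots,w_j$, with $w_j\in AX_t$, such that each $w_{i-1}$ verifies the premise which $w_i$ falsifies. The measure with $p(w_i)=(2\delta)^i$ and no other mass satisfies all the premises, and hence the triple. So every thread meets $B$. In particular, $v\in B$ if the triple is direct.

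We claim that for a triple which is not direct there is an edge $e$ such that the triple holds for every measure with
\begin{equation}\label{TAME}
\begin{gathered}
p(w)\leq M\ \text{ for all }w\,,\qquad p(w)\geq1/M\ \text{ at the nodes }1,\ldots,t-1\,,\\
p(F_e)\leq\delta\,p(V_e)\,.
\end{gathered}
\end{equation}
Let $s$ be the least positive node at which $B$ has a world, so that $s<t$. Every world of $B$ outside $X_s$, including $v$, has scale at most $\sigma_s/Z$. We distinguish two cases.

(a) Some thread avoids $BX_s$. Its measure gives $c\geq Z\sigma_t/(C\sigma_s)$. Under (\ref{TAME}) we have $\pi(A)\leq C\sigma_t$ and $\pi(B)\geq\sigma_s/M$. So the triple holds, whatever $e$ is.

(b) Every thread meets $BX_s$. A thread ending at $w(s',t,u)$ passes through the node $s'$, and its nodes in the earlier positive layers can be chosen freely. So $s'=s$ for every world of $AX_t$. Thus $e=(s,t)$ is an edge and $AX_t\subseteq F_e$. Each world of $V_e$ is the only world at $s$ of some thread, so $V_e\subseteq B$. The measure of any thread gives $c\geq(2\delta-C/Z)\,\sigma_t/\sigma_s$. Under (\ref{TAME}) we have $p(V_e)\geq1/M$, and therefore
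\[
\pi(A)\leq\sigma_t\big(\delta\,p(V_e)+C/Z\big)\leq\sigma_t\,(2\delta-C/Z)\,p(V_e)\leq c\,\pi(B)\,.
\]
This proves the claim.

\smallskip\noindent
\emph{(iii) The invariant.} Let $\row(A)$ be the number of edges $e$ into $t=t(A)$ with $AF_e\neq\emptyset$. We prove by induction along the derivation that every direct triple, with $t$ in layer $j$, satisfies
\begin{equation}\label{ROW}
c\geq\sigma_t\,a_j\row(A)\,.
\end{equation}
Suppose that $j\leq3$. Put $p=\eta^i$ on each world of the layers $i<j$, put $p=\eta^j$ on each world of $AX_t$, and put $p=0$ elsewhere. This measure satisfies the premises, since each $F_e$ has at most $m$ worlds. It has $\pi(B)=1$, and (\ref{ROW}) follows. This case covers the direct triples of the knowledge base.

Suppose that $j\geq4$ and that $(A,B,c)$ is implied by at most $k$ earlier triples. For each of them which is not direct, mark the edge given by (ii). Call a node \emph{bad} if more than $m/2$ of its incoming edges are marked, and \emph{good} otherwise. There are at most $2k/m\leq m/2$ bad nodes. We define $p$ as the sum of the following masses.
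\begin{enumerate}
\item Put mass $1$ at $v$, and mass $\varepsilon\eta^i$ on each world at the nodes $1,\ldots,t-1$, where $i$ is its layer.
\item For each edge $e$ into $t$ with $AF_e\neq\emptyset$, put mass $a_j$ on one world of $AF_e$.
\item For each node $s$ of layer $j-1$, spread mass $a_j/\delta$ evenly over certain worlds $w(u,s,t)$. If $s$ is good, use the $u$ for which $(u,s)$ is unmarked. If $s$ is bad, use the good nodes $u$ of layer $j-2$. In both cases each world receives at most $2a_j/(\delta m)$.
\item For each bad $s$ of layer $j-1$ and each good $u$ of layer $j-2$, spread mass $2a_j/(\delta^2m)$ evenly over the worlds $w(x,u,s)$ for which $(x,u)$ is unmarked.
\end{enumerate}
The masses of step 1 satisfy $p(F_e)\leq\delta\,p(V_e)$ on every edge. Those of steps 2--4 satisfy it on every marked edge: step 3 supplies the edges into $t$, step 4 supplies the edges into the bad nodes of layer $j-1$, and no other marked edge $e$ has mass on $F_e$. Moreover,
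\[
\frac{2a_j}{\delta m}\leq\frac{a_{j-1}}4\,,\qquad\frac{2k}m\cdot\frac{4a_j}{\delta^2m^2}\leq\frac{a_{j-2}}4\,.
\]
By the choice of $\varepsilon$, it follows that $p(F_e)\leq a_i/2$ for every edge $e$ into a node $t'<t$ of layer $i$. In particular $p(w)\leq M$ for all $w$.

We check that this measure satisfies each of the earlier triples $(A',B',c')$ used by the rule. Put $t'=t(A')$. If $t'>t$, then $\pi(A')=0$. If $t'\leq t$ and the triple is not direct, it holds by (ii). If it is direct, then $\pi(B')\geq\pi(v)=1$, and we use the induction hypothesis. For $t'=t$ we have $\pi(A')\leq\sigma_ta_j\row(A')\leq c'$, because there is no mass beyond $t$. For $t'<t$ in layer $i$ we have
\[
\pi(A')\leq\sigma_{t'}\big(a_i\row(A')/2+C/Z\big)\leq\sigma_{t'}\,a_i\row(A')\leq c'\,.
\]
Hence the measure satisfies $(A,B,c)$. Since this triple is direct, the only world of $B$ with positive mass is $v$. Thus $c\geq\pi(A)=\sigma_ta_j\row(A)$, which proves (\ref{ROW}).

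A triple $(X_N,v,c)$ is direct. So $\rho_{\R_k}(r)\geq m\,a_\ell>m$, and comparison with (\ref{TRUE}) completes the proof.
\end{proof}

\begin{corollary}
(i) For $2\leq k\leq\sqrt n$, the quantities $L_k^*(n)$ and $n^{1+\theta}/k$ differ by a factor $O((\log n)^4)$.\\
(ii) There is $c>0$ such that, for large $n$ and $\sqrt n\leq k\leq cn/\log n$,
\[
L_k^*(n)\geq c\,(n/\log n)^{3/4}\,k^{-1/2}\,.
\]
(iii) For every $\eta>0$ there is $\varepsilon>0$ such that $L_k^*(n)\geq n^{1/4-\eta}$ for large $n$ and all $2\leq k\leq\varepsilon n$.
\end{corollary}
\begin{proof}
Assertion (i) follows from Theorems \ref{LOWER} and \ref{MANY}. For the others we use Theorem \ref{SCALES} with $m=\lfloor\sqrt{n/\ell}\rfloor$. For (ii) take $\ell=\lceil\log_2n\rceil+3$, so that $m^{6/(\ell-3)}\leq8$. For (iii) fix $\ell\geq4$ with $3/(\ell-3)<\eta$, take $k=\lfloor m^2/4\rfloor$, and observe that $L_k^*(n)$ is nonincreasing in $k$.
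\end{proof}

For $k=\lfloor n^a\rfloor$ with $1/2<a<1$, the bound in (ii) exceeds $n^{1+\theta}/k$ by a power of $n$. So the exponent $1/2$ in the range of (i) cannot be increased.

\section{Conclusions}
We have given a numerical counterpart of the characterization of p-entailment by quasi conjunction and inclusion. With a chain rule and threshold rules added, these two rules recover the coherent bounds of any consistent knowledge base, up to a polynomial factor in the odds of the premises. For each fixed number of premises per rule, no sound calculus has a loss of smaller order. On informative knowledge bases, rules with $k\leq\sqrt n$ premises gain a further factor $k$, up to logarithms, while a polynomial loss remains even for rules whose size is a small constant fraction of the knowledge base.

Some questions remain open. For $k>\sqrt n$ our upper and lower bounds do not match. We do not know whether Theorem \ref{MANY} extends to all consistent knowledge bases. In Theorem \ref{SCALES} the premises on the edges leaving node $0$ have small lower probabilities, and we do not know whether the result holds when all lower probabilities are close to $1$. Finally, we have not studied the length of the derivations or the cost of finding them.

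\end{document}
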